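# Sharp Monte Carlo error bounds for Schrödinger–Föllmer samplers without a uniform lower bound on the density ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schrödinger–Föllmer sampler (SFS) takes $N$ Euler steps of size $h=1/N$ and estimates its drift at each step from $M$ fresh Gaussian samples. Wang and Zhang (2026) proved that the Monte Carlo part of its total variation error is $\mathcal O(1/M)$, uniformly in $h$. They assume that the ratio $g$ of the target density to the Gaussian density has four bounded derivatives and satisfies $g\ge\rho>0$. We determine how far the last assumption can be relaxed.

Consider all positive $g$ whose first $k\ge2$ derivatives are bounded by a fixed, sufficiently large constant. When $N$ is at least a constant multiple of $M^2$, the worst-case error of the sampler has the exact order
$$
\frac1M+\frac{\eta}{\ln^k(e/\eta)},\qquad \eta=\min\Big\{1,\frac{\ln N}{M}\Big\},
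$$
in every dimension. In this range, as $M\to\infty$, the rate $1/M$ therefore survives exactly when $\ln N=\mathcal O(\ln^kM)$, and the worst-case error vanishes exactly when $\ln N=o(M)$. If $g\ge\rho$ is imposed, the best constant in front of $1/M$ in the same range has order $\ln(1/\rho)$ for $\rho\le1/2$. We also give a strongly log-concave target in the class for which the output diverges in probability as $h\to0$, for every fixed $M$. Clipping the estimated drift at level $\sqrt M$ gives error $\mathcal O(\sqrt h+1/M)$ on the whole class, for all $h$ and $M$.

## 1 Introduction

Many problems in Bayesian statistics and statistical physics require samples from a distribution
$$
\mu(\mathrm dx)\propto e^{-V(x)}\,\mathrm dx,\qquad x\in\mathbb R^d .
$$
Langevin algorithms obtain them from the long-time behaviour of an ergodic diffusion. The Schrödinger–Föllmer sampler of Huang et al. [8] works on the unit time interval instead. Let $g$ be the density of $\mu$ with respect to the standard Gaussian distribution $\gamma^d$. The diffusion
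$$
\mathrm dX_t=f(X_t,t)\,\mathrm dt+\mathrm dW_t,\quad X_0=0,\qquad
f(x,t)=\frac{\mathbb E[\nabla g(x+\sqrt{1-t}\,\xi)]}{\mathbb E[g(x+\sqrt{1-t}\,\xi)]},\quad \xi\sim\gamma^d, \tag{1.1}
$$
satisfies $X_1\sim\mu$. The sampler is its Euler discretization, with both expectations replaced by averages over $M$ Gaussian samples.

Wasserstein bounds with a Monte Carlo term of order $M^{-1/2}$ were proved in [8, 14] and, for a Runge–Kutta variant, in [13]. Wang and Zhang [15] considered the version in which the samples are redrawn at every step. They showed that its output $\tilde Y_1$ satisfies
$$
\big\|\mathcal Law(\tilde Y_1)-\mu\big\|_{\mathrm{TV}}\le Cdh|\ln h|+\frac{Cd}{M}, \tag{1.2}
$$
provided that the first four derivatives of $g$ are bounded by a constant $L$ and that $g\ge\rho>0$.

All of these Monte Carlo bounds use the condition $g\ge\rho$, which forces $\mu\ge\rho\gamma^d$. It fails for the double-well potential and for the mixtures of narrow Gaussians in the experiments of [15]. Moreover, the proof of (1.2) uses Gronwall factors that are exponential in $L^2/\rho^2$. Endo and Nakano [6] and Kaneko and Nakano [11] treat densities without a positive lower bound, but they evaluate the drift exactly. This leaves the following question.

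> *Does the Monte Carlo rate $1/M$ hold, uniformly in the step-size, **without a lower bound on $g$**?*

We show that it does not, and we find the order that replaces it. The obstruction comes from redrawing the samples. At a point where a fraction $\eta$ of the samples carries nearly all the weight, every sample misses that fraction with probability about $e^{-\eta M}$. The estimated drift can then be enormous. Among $N$ steps such a failure occurs once $\eta$ is below the level $\ln N/M$. The error is governed by the probability that the diffusion ever visits such a point, and our main estimate determines the worst-case order of this probability.

Our results concern positive $g$ whose derivatives of orders $1,\dots,k$ are bounded by $L$, where $k\ge2$. The smoothness assumed in [15] corresponds to $k=4$. Put $\eta=1\wedge(\ln N/M)$.

- **Upper bound.** The outputs of the samplers with estimated and exact drift are within total variation distance
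$$C\Big(h+\frac1M+\frac{\eta}{\ln^k(e/\eta)}\Big),$$
where $C$ depends only on $k$ and $L$. If $g\ge\rho$, then $N$ may be replaced by $N\wedge\rho^{-1}$ in $\eta$. If the estimated drift is clipped at level $\sqrt M$, the last term disappears.
- **Matching lower bound.** For $L\ge L_k$ and $N\ge N_0M^2$, where $L_k$ and $N_0$ depend only on $k$, the worst-case distance to $\mu$ has the exact order $1/M+\eta/\ln^k(e/\eta)$. Under $g\ge\rho$ with $\rho\le1/2$, the best constant in front of $1/M$ in this range has order $\ln(1/\rho)$. In particular, the constant in (1.2) cannot be made independent of $\rho$.
- **Divergence.** For $d=1$ and $V(x)=x^2/2+\exp(e^{x^2})$, the distance to $\mu$ tends to its largest possible value as $N\to\infty$, whenever $M\le\ln N/(2\ln\ln N)$.

Several ingredients are borrowed. The role of the second moment of the weights in self-normalized importance sampling is classical [1]. The bound on the discretization error is that of [11]. In Lemma 4.2 we rescale a Föllmer drift and apply Girsanov's theorem, a device due to Eldan and Lee [5]; see also [12]. Lemma 4.5 is a variant of the predictable bounds in [10]. Clipping this type of estimator is used in practice in [2]. Our divergence example recalls that of Hutzenthaler, Jentzen and Kloeden [9]. There the moments of the Euler scheme diverge because of rare events. Here the scheme with exact drift converges, while the Monte Carlo scheme diverges in probability.

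Section 2 introduces the setting and Section 3 states the main results. Section 4 contains preliminary estimates, and Section 5 proves the upper and lower bounds. Section 6 gives the divergence example and Section 7 concludes. Four auxiliary lemmas are proved in the appendices.

## 2 Schrödinger–Föllmer diffusion without a uniform lower bound

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of vectors and the operator norm of multilinear forms. As in [15],
$$\|\nu_1-\nu_2\|_{\mathrm{TV}}=\sup_{|\varphi|\le1}\Big|\int\varphi\,\mathrm d(\nu_1-\nu_2)\Big|\in[0,2].$$
Relative entropy is denoted by $\mathrm{KL}$, and $\bar\Phi$ is the standard Gaussian tail function. The time grid is $t_n=nh$ with $h=1/N$, and $\tau$ abbreviates $1-t$. Bold letters denote grid paths, for example $\mathbf X=(X_{t_0},\dots,X_{t_N})$.

Fix an integer $k\ge2$. Let $\psi(\eta)=\eta/\ln^k(e/\eta)$ for $0<\eta\le1$, with $\psi(0)=0$ and $\psi(\eta)=1$ for $\eta\ge1$. Our rate function is
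$$
\mathcal R(M,\ell):=\frac1M+\psi\Big(\frac{\ell}{M}\Big),\qquad M\in\mathbb N,\ \ell\ge0 .
$$
The function $\psi$ is nondecreasing. It satisfies $\psi(\eta)\le\eta$, $\psi(2\eta)\le2^{k+1}\psi(\eta)$ and $\psi(\ln(eM)/M)\le2^k/M$. Hence, for $a\ge1$,
$$
\ell'\le a\big(\ell+\ln(eM)\big)\quad\Longrightarrow\quad \mathcal R(M,\ell')\le C(a,k)\,\mathcal R(M,\ell). \tag{2.1}
$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k$ and on the bound $L$ below.

### 2.2 The Schrödinger–Föllmer process

**Assumption 2.1.** The target is $\mu=g\gamma^d$, where $g\in C^k(\mathbb R^d)$ is positive, $\int g\,\mathrm d\gamma^d=1$, and for some $L\ge1$,
$$\|\nabla^jg(x)\|\le L,\qquad x\in\mathbb R^d,\quad 1\le j\le k .$$

For $\rho\in[0,1/2]$, let $\mathcal G_d(k,L,\rho)$ be the set of such $g$ with $g\ge\rho$. Assumption 3.1 of [15] is the case $k=4$, $\rho>0$. The case $\rho=0$ contains every normalized positive Schwartz function, for a suitable $L$.

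The paper [15] also allows a temperature $\beta$. The substitution $x\mapsto x/\sqrt\beta$ reduces both the diffusion and the samplers to $\beta=1$ and multiplies the $j$-th derivative of the density ratio by $\beta^{j/2}$. We therefore take $\beta=1$.

Taylor's formula gives $0\le g(x-\nabla g(x)/L)\le g(x)-\|\nabla g(x)\|^2/(2L)$. This is the classical inequality
$$
\|\nabla g\|^2\le2Lg. \tag{2.2}
$$

Put $G(x,t)=\mathbb E[g(x+\sqrt\tau\,\xi)]$, so that $f=\nabla\ln G$. The Schrödinger–Föllmer process $X$ is the process whose law has density $g(W_1)$ with respect to the law of a Brownian motion $W$. It is a weak solution of (1.1), and $X_1\sim\mu$; see [12] and [11, Lemma 2.1].

The process $G(W_t,t)$ is a positive martingale. Thus, if $\sigma\le1$ is a stopping time and $D$ is a set of paths determined by time $\sigma$, then
$$
\mathbb P(X\in D)=\mathbb E\big[G(W_\sigma,\sigma)\mathbf 1_{\{W\in D\}}\big]. \tag{2.3}
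$$
Two immediate consequences are
$$
\mathbb E\Big[\frac1{G(X_t,t)}\Big]=1,\qquad \mathbb P\Big(\min_nG(X_{t_n},t_n)\le\varepsilon\Big)\le\varepsilon . \tag{2.4}
$$

## 3 Schrödinger–Föllmer samplers and main results

### 3.1 The sampler with exact drift

With $\Delta W_n=W_{t_{n+1}}-W_{t_n}$, the Euler scheme for (1.1) is
$$
Y_{t_{n+1}}=Y_{t_n}+hf(Y_{t_n},t_n)+\Delta W_n,\qquad Y_0=0 .
$$
Kaneko and Nakano [11, proof of Theorem 1.1] showed that
$$\mathrm{KL}\big(\mathcal Law(\mathbf X)\,\|\,\mathcal Law(\mathbf Y)\big)\le\frac h2\int\frac{\|\nabla g\|^2}{g}\,\mathrm d\gamma^d$$
whenever $g$ is positive and weakly differentiable, the integral is finite, and $\mu$ has a finite exponential moment. By (2.2) and Pinsker's inequality, this gives the following statement.

**Proposition 3.1.** Under Assumption 2.1,
$$
\mathrm{KL}\big(\mathcal Law(\mathbf X)\,\|\,\mathcal Law(\mathbf Y)\big)\le Lh,\qquad
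\big\|\mathcal Law(\mathbf X)-\mathcal Law(\mathbf Y)\big\|_{\mathrm{TV}}\le\sqrt{2Lh}.
$$

### 3.2 The sampler with inexact drift

Let $\xi_{n,j}\sim\gamma^d$ be independent of each other and of $W$. Writing $y_j=x+\sqrt{1-t_n}\,\xi_{n,j}$, set
$$
G_M(x,t_n)=\frac1M\sum_{j=1}^Mg(y_j),\qquad
\tilde f(x,t_n)=\frac{\sum_{j=1}^M\nabla g(y_j)}{\sum_{j=1}^Mg(y_j)} .
$$
For $K\in(0,\infty]$, let $\tilde f^K$ be the projection of $\tilde f$ onto the closed ball of radius $K$ about the origin. Define
$$
\tilde Y^K_{t_{n+1}}=\tilde Y^K_{t_n}+h\tilde f^K(\tilde Y^K_{t_n},t_n)+\Delta W_n,\qquad \tilde Y_0^K=0 .
$$
The sampler of [15] is $\tilde Y:=\tilde Y^\infty$. None of these schemes needs the normalizing constant of $\mu$.

**Theorem 3.2 (Main result: upper bound).** Let Assumption 2.1 hold. There is a constant $C$, depending only on $k$ and $L$, such that for all $d,N,M\in\mathbb N$ and $K\in[\sqrt M,\infty]$,
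$$
\big\|\mathcal Law(\tilde{\mathbf Y}^K)-\mathcal Law(\mathbf Y)\big\|_{\mathrm{TV}}\le C\big(h+\mathcal R(M,\ell)\big), \tag{3.1}
$$
$$
\big\|\mathcal Law(\tilde Y_1^K)-\mu\big\|_{\mathrm{TV}}\le C\big(\sqrt h+\mathcal R(M,\ell)\big), \tag{3.2}
$$
where $\ell=\ln(N\wedge K^2)$. If $K=\infty$ and $g\ge\rho>0$, both bounds also hold with $\ell=\ln(N\wedge\rho^{-1})$.

By (2.1), $\mathcal R(M,\ln N)$ has order $1/M$ when $N$ is at most polynomial in $M$. For such step-sizes, the Monte Carlo term in (1.2) needs neither the lower bound on $g$ nor the factor $d$. The next theorem shows that the loss at smaller step-sizes cannot be avoided.

**Theorem 3.3 (Main result: lower bound).** There are constants $L_k\ge1$, $N_0\ge2$ and $c,p>0$, depending only on $k$, with the following property. For all $d,M\in\mathbb N$ and $N\ge N_0M^2$, there is $g\in\mathcal G_d(k,L_k,N^{-p})$ such that
$$
\big\|\mathcal Law(\tilde Y_1)-\mu\big\|_{\mathrm{TV}}\ge c\,\mathcal R(M,\ln N).
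$$

To combine the two theorems, define the worst-case error
$$
\mathcal E(N,M,\rho)=\sup_{g\in\mathcal G_d(k,L,\rho)}\big\|\mathcal Law(\tilde Y_1)-\mu\big\|_{\mathrm{TV}} .
$$
The symbol $\asymp$ denotes two-sided bounds with constants depending only on $k$ and $L$.

**Corollary 3.4.** Let $L\ge L_k$ and $d\in\mathbb N$.

1. If $N\ge N_0M^2$, then $\mathcal E(N,M,0)\asymp\mathcal R(M,\ln N)$. As $M\to\infty$ in this range, $\mathcal E(N,M,0)=\mathcal O(1/M)$ if and only if $\ln N=\mathcal O(\ln^kM)$.
2. As $N,M\to\infty$, we have $\mathcal E(N,M,0)\to0$ if and only if $M/\ln N\to\infty$.
3. For $0<\rho\le1/2$,
$$
\sup_{N\ge N_0M^2}\mathcal E(N,M,\rho)\asymp\mathcal R\big(M,\ln\tfrac1\rho\big),\qquad
\sup_{M\ge1}\ \sup_{N\ge N_0M^2}M\,\mathcal E(N,M,\rho)\asymp\ln\tfrac1\rho .
$$

In this range $h|\ln h|\le1/M$. Part 3 with $d=1$ and $k=4$ therefore shows that the constant in (1.2) is at least $c\ln(1/\rho)$ when $L\ge L_4$. Theorem 3.2 also provides two ways to make the rate uniform in $h$.

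**Corollary 3.5.** Under Assumption 2.1, for all $N$ and $M$, each of the following outputs is within total variation distance $C(\sqrt h+1/M)$ of $\mu$:

1. the clipped sampler with $K=\sqrt M$;
2. the unclipped sampler applied to $(1-\varepsilon)g+\varepsilon$, with $\varepsilon=1/(2M)$.

The second scheme is the mixture regularization proposed in [8] and recalled in [15]. Unlike clipping, it uses the normalization of $g$.

## 4 Preliminary results

Assumption 2.1 is in force throughout this section.

### 4.1 A priori estimates of the importance weights

For $t<1$ and $y=x+\sqrt\tau\,\xi$, define
$$
\kappa(x,t)=\frac{\mathbb E[g(y)^2]}{G(x,t)^2}\ge1,\qquad
v(x,t)=\frac{\mathbb E\|\nabla g(y)-g(y)f(x,t)\|^2}{G(x,t)^2}.
$$
Thus $M/\kappa$ is the effective sample size at $(x,t)$.

**Lemma 4.1.** We have $\|f\|^2\le2L/G$, $\ \|\tilde f\|^2\le2L/G_M$ and $v\le20L/G$.

The proof is in Appendix A. The next lemma says that a smooth function can produce very uneven weights only if its mean is small. It is proved in Appendix B.

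**Lemma 4.2.** There are $\lambda_k\ge e$ and $C_k$, depending only on $k$, with the following property. Let $\phi\in C^k(\mathbb R^d)$ be positive and Lipschitz, with $\|\nabla^k\phi\|\le\Lambda$. If $\kappa:=\mathbb E[\phi(\xi)^2]/(\mathbb E\phi(\xi))^2\ge\lambda_k$, then
$$
\mathbb E\phi(\xi)\le\frac{C_k\Lambda}{\kappa\ln^{k/2}\kappa}.
$$

This lemma supplies half of the logarithmic factor in our main estimate. The other half arises because Brownian motion is unlikely to meet uneven weights until shortly before time $1$.

**Proposition 4.3.** Let $\kappa^*=\max_{n<N}\kappa(X_{t_n},t_n)$. Then
$$
\mathbb P(\kappa^*\ge\lambda)\le C\psi(1/\lambda)\quad\text{for all }\lambda>0,\qquad \mathbb E\kappa^*\le C .
$$

**Proof.** The second bound follows by integrating the first, since $k\ge2$. For the first, we may assume $\lambda\ge\lambda_k$.

Let $\sigma$ be the first grid time $t<1$ with $\kappa(W_t,t)\ge\lambda$, and let $\sigma=1$ if there is none. Apply Lemma 4.2 to $\phi(y)=g(x+\sqrt\tau\,y)$, for which $\Lambda=L\tau^{k/2}$. On $\{\sigma<1\}$ we obtain
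$$
G(W_\sigma,\sigma)\le\frac{C_1(1-\sigma)^{k/2}}{\lambda\ln^{k/2}\lambda}\le\frac{C_1}{\lambda},\qquad C_1=C_kL. \tag{4.1}
$$
By (2.3),
$$
\mathbb P(\kappa^*\ge\lambda)\le\frac{C_1}{\lambda\ln^{k/2}\lambda}\,\mathbb E\big[(1-\sigma)^{k/2}\big]. \tag{4.2}
$$

We now use Borell's reverse hypercontractivity [3]. Let $T_rg(x)=\mathbb E[g(rx+\sqrt{1-r^2}\,\xi)]$. For positive $g$ and nonzero exponents $b\le a<1$, it states that
$$\|T_rg\|_{L^b(\gamma^d)}\ge\|g\|_{L^a(\gamma^d)}\qquad\text{whenever } r\ge0,\quad r^2\le\frac{1-a}{1-b}.$$
For $\tau\in(0,1]$, the choice $r^2=1-\tau$ and $a=-b=\tau/2$ is admissible. It gives
$$
\mathbb E\big[G(W_{1-\tau},1-\tau)^{-\tau/2}\big]\le\Big(\int g^{\tau/2}\,\mathrm d\gamma^d\Big)^{-1}\le\Big(\int g^2\,\mathrm d\gamma^d\Big)^{1-\tau/2}\le1+L^2 .
$$
The second step is Hölder's inequality with $\int g\,\mathrm d\gamma^d=1$. The third is the Gaussian Poincaré inequality.

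The process $G(W_t,t)^{-\tau/2}$, $t\le1-\tau$, is a submartingale. By (4.1) and Doob's inequality,
$$
\mathbb P(1-\sigma\ge\tau)\le\mathbb P\Big(\min_{t\le1-\tau}G(W_t,t)\le C_1/\lambda\Big)\le C\lambda^{-\tau/2}.
$$
Therefore
$$\mathbb E\big[(1-\sigma)^{k/2}\big]\le C\int_0^1\tau^{k/2-1}\lambda^{-\tau/2}\,\mathrm d\tau\le C\ln^{-k/2}\lambda .$$
Inserting this in (4.2) finishes the proof. ∎

### 4.2 One-step estimates

**Lemma 4.4.** Fix $(x,t_n)$ and let $A=\{G_M\ge G/2\}$. Then
$$
\mathbb P(A^c)\le e^{-M/(8\kappa)},\qquad
\big\|\mathbb E[(\tilde f-f)\mathbf 1_A]\big\|\le\frac{4\sqrt{v\kappa}}{M},\qquad
\mathbb E\big[\|\tilde f-f\|^2\mathbf 1_A\big]\le\frac{4v}{M}.
$$

**Proof.** Write
$$
\tilde f-f=\frac\alpha w,\qquad \alpha=\frac1{MG}\sum_{j=1}^M\big(\nabla g(y_j)-g(y_j)f\big),\qquad w=\frac{G_M}{G}. \tag{4.3}
$$
Here $\mathbb E\alpha=0$, $\mathbb E\|\alpha\|^2=v/M$, $\mathbb Ew=1$ and $\operatorname{Var}w\le\kappa/M$. The third bound follows because $w\ge1/2$ on $A$.

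Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $\mathbb Ee^{-sMw}\le e^{M(-s+s^2\kappa/2)}$ for $s\ge0$. Markov's inequality with $s=1/(2\kappa)$ gives the first bound.

For the second, use
$$
\mathbb E\Big[\frac\alpha w\mathbf 1_A\Big]=-\mathbb E[\alpha\mathbf 1_{A^c}]+\mathbb E\Big[\alpha\,\frac{1-w}{w}\mathbf 1_A\Big].
$$
Chebyshev's inequality gives $\mathbb P(A^c)\le4\kappa/M$. By the Cauchy–Schwarz inequality, each term on the right has norm at most $2\sqrt{v\kappa}/M$. ∎

We will also need the effect of a random shift on a Gaussian step. Let $\Delta$ be independent of $\Delta W_n$ and satisfy $h\|\Delta\|^2\le2$. Let $\Delta'$ be an independent copy of $\Delta$. A Gaussian integration and the inequality $e^y\le1+y+2y^2$ for $|y|\le2$ give
$$
\chi^2\big(\mathcal Law(h\Delta+\Delta W_n)\,\|\,\mathcal Law(\Delta W_n)\big)
=\mathbb Ee^{h\langle\Delta,\Delta'\rangle}-1
\le h\|\mathbb E\Delta\|^2+2h^2\big(\mathbb E\|\Delta\|^2\big)^2. \tag{4.4}
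$$

### 4.3 Comparison of Markov chains

The next lemma keeps the square root inside the expectation. This allows us to use only the first moment of $\kappa^*$. Its proof is in Appendix C.

**Lemma 4.5.** Let $(Z_n)_{n\le N}$ and $(Z'_n)_{n\le N}$ be Markov chains in $\mathbb R^d$ started at the same point, with kernels $P_n$ and $P_n'$. Suppose that $P_n'(x,\cdot)\ll P_n(x,\cdot)$ and
$$\chi^2\big(P_n'(x,\cdot)\,\|\,P_n(x,\cdot)\big)\le c_n(x),$$
where $c_n$ is measurable with values in $[0,\infty]$. Then
$$
\big\|\mathcal Law(\mathbf Z')-\mathcal Law(\mathbf Z)\big\|_{\mathrm{TV}}\le18\,\mathbb E\bigg[1\wedge\Big(\sum_{n<N}c_n(Z_n)\Big)^{1/2}\bigg].
$$

## 5 Proof of Theorem 3.2 and Theorem 3.3

### 5.1 The upper bound

**Proof of Theorem 3.2.** Put $J=N\wedge K^2$ and $\lambda=M/(8\ln(eJM))$. Call $(x,t_n)$ *good* if
$$\kappa(x,t_n)\le\lambda\qquad\text{and}\qquad G(x,t_n)\ge16L/J .$$
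At a good point, Lemmas 4.1 and 4.4 give
$$
\mathbb P(A^c)\le\frac1{JM},\qquad\|f\|^2\le\frac J8,\qquad hv\le\frac54,\qquad\|\tilde f\|^2\le\frac J4\ \text{ on }A. \tag{5.1}
$$
In particular, no clipping occurs on $A$.

Define an auxiliary chain $\bar Y$ with drift $\bar f$ as follows. If $K^2>N$, the point is good and $A^c$ occurs, set $\bar f=f$. In every other case set $\bar f=\tilde f^K$. The modification is made only when $J=N$. Driving both chains by the same noise and taking a union bound over the steps, we get
$$
\big\|\mathcal Law(\bar{\mathbf Y})-\mathcal Law(\tilde{\mathbf Y}^K)\big\|_{\mathrm{TV}}\le\frac2M. \tag{5.2}
$$

At a good point, $\Delta=\bar f-f$ equals $\tilde f-f$ on $A$ and always satisfies $\|\Delta\|^2\le2J\le2/h$. By Lemma 4.4 and (5.1),
$$
\|\mathbb E\Delta\|\le\frac{4\sqrt{v\kappa}+\sqrt2}{M},\qquad\mathbb E\|\Delta\|^2\le\frac{4v+2}{M}.
$$
By (4.4), $\kappa\ge1$ and $hv\le5/4$, the $\chi^2$-divergence of a step of $\bar Y$ from a step of $Y$ is at most
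$$
c_n(x):=\frac{Ch}{M^2}\,\kappa(x,t_n)\big(1+v(x,t_n)\big).
$$
At points that are not good, set $c_n(x)=\infty$. The kernels of $\bar Y$ are Gaussian mixtures, so they are absolutely continuous with respect to those of $Y$. With
$$\Xi(\mathbf y)=1\wedge\Big(\sum_{n<N}c_n(y_n)\Big)^{1/2},$$
Lemma 4.5 gives
$$
\big\|\mathcal Law(\bar{\mathbf Y})-\mathcal Law(\mathbf Y)\big\|_{\mathrm{TV}}\le18\,\mathbb E\,\Xi(\mathbf Y). \tag{5.3}
$$

We next pass from $\mathbf Y$ to $\mathbf X$. Their densities satisfy $p_Y\le2p_X+2(\sqrt{p_X}-\sqrt{p_Y})^2$. By Proposition 3.1,
$$\int(\sqrt{p_X}-\sqrt{p_Y})^2\le\mathrm{KL}(p_X\|p_Y)\le Lh .$$
Since $0\le\Xi\le1$,
$$
\mathbb E\,\Xi(\mathbf Y)\le2\,\mathbb E\,\Xi(\mathbf X)+2Lh. \tag{5.4}
$$

Lemma 4.1 and (2.4) give $\mathbb E\,v(X_t,t)\le20L$. Using (2.4), the Cauchy–Schwarz inequality and Proposition 4.3, we obtain
$$
\begin{aligned}
\mathbb E\,\Xi(\mathbf X)&\le\mathbb P(\kappa^*>\lambda)+\frac{16L}{J}+\frac CM\,(\mathbb E\kappa^*)^{1/2}\Big(h\sum_{n<N}\mathbb E\big[1+v(X_{t_n},t_n)\big]\Big)^{1/2}\\
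&\le C\Big(\psi\Big(\frac{8\ln(eJM)}M\Big)+\frac1J+\frac1M\Big).
\end{aligned}
$$
Since $1/J\le h+1/M$, property (2.1) bounds this by $C(h+\mathcal R(M,\ln J))$. Together with (5.2)–(5.4), this proves (3.1). Proposition 3.1 then gives (3.2).

Finally, suppose $g\ge\rho>0$. Lemma 4.1 gives $\|\tilde f\|^2\le2L/\rho$, so $\tilde Y=\tilde Y^K$ for $K^2=2LM/\rho$. For this $K$,
$$\ln(N\wedge K^2)\le\ln(N\wedge\rho^{-1})+\ln(2LM),$$
and the last assertion follows from (2.1). ∎

### 5.2 The lower bound

It suffices to treat $d=1$. Indeed, if $g$ depends only on $x_1$, the first coordinate of the sampler follows the one-dimensional scheme. In this subsection all constants depend only on $k$.

The term $1/M$ comes from the ordinary bias of a ratio estimator. The computation is in Appendix D.

**Lemma 5.1.** There are absolute constants $\varepsilon\in(0,1/2]$, $c>0$ and $N_0\ge2$ such that, for $g(x)=1+\varepsilon\sin x$ and all $N\ge N_0M$,
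$$\|\mathcal Law(\tilde Y_1)-\mu\|_{\mathrm{TV}}\ge c/M .$$

The other term needs a different target.

**Proposition 5.2.** There are $L_k\ge1$ and $p,c,C>0$ such that, whenever $N\ge2M^2$, some $g\in\mathcal G_1(k,L_k,N^{-p})$ satisfies
$$
\big\|\mathcal Law(\tilde Y_1)-\mu\big\|_{\mathrm{TV}}\ge c\,\psi\Big(\frac{\ln N}M\Big)-\frac CM .
$$

**Proof.** We may assume that $M$ exceeds any given constant depending on $k$. For smaller $M$ the right-hand side is negative once $C$ is large, and $g\equiv1$ will do. We use the standard facts that the Gaussian hazard rate $-(\ln\bar\Phi)'$ is increasing and satisfies
$$
-(\ln\bar\Phi)'(y)\le1+|y|. \tag{5.5}
$$

*Step 1: the target.* Let $\eta=1\wedge(\ln N/M)\in[1/M,1]$. Since $\bar\Phi(3/2)>1/16$, there is $z>2$ with $\bar\Phi(z-1/z)=\eta/16$. The Gaussian tail bound and (5.5) give
$$
z^2\le C\ln(e/\eta)\le C\ln M,\qquad\bar\Phi(z+1/z)\ge c\eta. \tag{5.6}
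$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\delta=1/(3z^2)$ and $\omega=N^{k+9}$. Let $g_0(x)=0$ for $x\le0$, and
$$
g_0(x)=\chi(x)\frac{x^{k+1}}{x+\delta}+1-\chi(x)\qquad\text{for }x>0 .
$$
Define
$$
g(x)=\frac1Z\Big[g_0(x)+\omega^{-k}\big(2+\chi(x/N)\sin\omega x\big)\Big],
$$
where $Z$ normalizes $\int g\,\mathrm d\gamma^1$ to $1$.

For $j\le k$ and $x>0$, the Leibniz rule shows that the $j$-th derivative of $x^{k+1}/(x+\delta)$ is bounded by $Cx^{k-j}$, uniformly in $\delta$. It also tends to $0$ as $x\downarrow0$. Moreover $c\le Z\le C$. Hence $g\le C$ and $g\in\mathcal G_1(k,L_k,N^{-p})$, with $p=k(k+9)+1$ and a suitable $L_k$. We also have
$$
g(x)\ge c(x\wedge1)^{k+1}\ \ (x\ge0),\qquad g(x)\ge c\delta^k\ \ (x\ge\delta),\qquad g'(x)=0\ \ (|x|\ge2N). \tag{5.7}
$$

*Step 2: a large estimate is often very large.* Call $(x,t_n)$ *regular* if $|x|\le M$ and $\tau=1-t_n\ge1/M$. Put
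$$K=M^{2k+3}<N^{k+2},\qquad q=\mathbb P(y_1\le0)=\bar\Phi(x/\sqrt\tau).$$
We claim that at every regular point
$$
\mathbb P(|\tilde f|>K)\le2q^M,\qquad\mathbb P(|\tilde f|\ge N^{k+2})\ge\tfrac12q^M. \tag{5.8}
$$

If some $y_j\ge M^{-4}$, then $G_M\ge cM^{-4k-5}$ by (5.7). Lemma 4.1 then gives $|\tilde f|^2\le CM^{4k+5}\le K^2$. Hence, by (5.5),
$$
\mathbb P(|\tilde f|>K)\le\bar\Phi\Big(\frac{x-M^{-4}}{\sqrt\tau}\Big)^M\le q^Me^{3/M}\le2q^M .
$$

For the second claim, condition on the event that all $y_j\le0$, which has probability $q^M$, and on $y_2,\dots,y_M$. By (5.5), the conditional density of $y_1$ is at most $2M^2\le N$. Monotonicity of the hazard rate shows that $y_1<-N$ has conditional probability at most $2\bar\Phi(N-M)\le1/4$. For $y_1\in[-N,0]$,
$$
|\tilde f|\ge\frac{|\omega\cos\omega y_1+R|}{3M},
$$
where $R$ depends only on $y_2,\dots,y_M$. Thus $|\tilde f|<N^{k+2}$ forces $|\cos\omega y_1+R/\omega|\le N^{-6}$.

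In each period, the cosine lies in a given interval of length $s$ on a fraction at most $C\sqrt s$ of the points. The exceptional values $y_1\in[-N,0]$ therefore have Lebesgue measure at most $CN^{-2}$. Their conditional probability is at most $C/N\le1/4$. This proves (5.8).

*Step 3: the diffusion visits points where all samples may miss.* Call a regular point *exposed* if $x\le-(z-1/z)\sqrt{1-t_n}$. At such a point
$$
q^M\ge(1-\eta/16)^M\ge e^{-\eta M/8}\ge N^{-1/8}. \tag{5.9}
$$
Let $\mathcal B$ be the set of grid paths that stay in $[-M,M]$ and are exposed at no fewer than $\sqrt N$ grid times. We claim that
$$
\mathbb P(\mathbf X\in\mathcal B)\ge c\,\psi(\eta)-C/M. \tag{5.10}
$$

Put $s_0=1-1/(2z^2)$ and $s_1=1-1/(9z^2)$. Define
$$
\sigma=1\wedge\inf\{t\ge s_0:W_t\le-z\sqrt{1-t}\},\qquad D=\{W_{s_0}>-1/\sqrt2,\ \sigma\le s_1\}.
$$
The event $D$ contains $\{-1/\sqrt2<W_{s_0}\le-1/3,\ W_{s_1}\le W_{s_0}\}$. Its Wiener measure is therefore at least $c$.

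On $D$ we have $W_\sigma=-z\sqrt{1-\sigma}$ and $\sqrt{1-\sigma}/z\ge\delta$. By (5.6) and (5.7),
$$
G(W_\sigma,\sigma)\ge c\,\delta^k\,\bar\Phi(z+1/z)\ge c\,\eta z^{-2k}\ge c\,\psi(\eta).
$$
Viewing $D$ as a set of paths, (2.3) gives $\mathbb P(X\in D)\ge c\,\psi(\eta)$.

Suppose that a path $(x_t)\in D$ stays in $[-M,M]$ and satisfies $x_t\le x_\sigma+\delta$ on $[\sigma,\sigma+2/\sqrt N]$. For $t$ in that interval,
$$
1-t\ge\frac1{9z^2}-\frac2M\ge\frac1M,\qquad x_t\le-\Big(z-\frac1z\Big)\sqrt{1-\sigma}\le-\Big(z-\frac1z\Big)\sqrt{1-t}.
$$
The interval contains at least $\sqrt N$ grid times, so the grid path belongs to $\mathcal B$.

By the strong Markov property and the reflection principle, the paths in $D$ that violate one of the two conditions have Wiener measure at most
$$4e^{-M^2/2}+2e^{-\delta^2\sqrt N/4}\le C/M .$$
Here we used $\delta\ge c/\ln M$ and $\sqrt N\ge M$. Since $g\le C$, the same bound holds under the law of $X$. This proves (5.10).

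*Step 4: the first clipping time.* Run $\tilde Y$ and $\tilde Y^K$ with the same noise. As $K$ is a fixed power of $M$ and $\sqrt h\le1/M$, estimate (3.1), property (2.1) and Proposition 3.1 give
$$
\mathbb P(\tilde{\mathbf Y}^K\in\mathcal B)\ge\mathbb P(\mathbf X\in\mathcal B)-C/M. \tag{5.11}
$$
Define the events
$$
E_n=\{|\tilde f(\tilde Y^K_{t_n},t_n)|>K\},\qquad H_n=\{|\tilde f(\tilde Y^K_{t_n},t_n)|\ge N^{k+2}\}\subset E_n .
$$
Let $T$ be the first $n$ at which $E_n$ occurs. The two chains agree up to and including time $t_T$. Let $F$ be the event that $T$ exists and $(\tilde Y^K_{t_T},t_T)$ is regular.

At each exposed time, $E_n$ has conditional probability at least $N^{-1/8}/2$ given the past, by (5.8) and (5.9). If $\tilde{\mathbf Y}^K\in\mathcal B$ and $E_n$ occurs at some exposed time, then $F$ occurs. Conditioning successively at the exposed times gives
$$
\mathbb P(F)\ge\mathbb P(\tilde{\mathbf Y}^K\in\mathcal B)-\big(1-\tfrac12N^{-1/8}\big)^{\sqrt N}\ge c\,\psi(\eta)-\frac CM,
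$$
where we used (5.10) and (5.11).

Let $F_n$ be the event that none of $E_0,\dots,E_{n-1}$ occurs and $(\tilde Y^K_{t_n},t_n)$ is regular. It is determined before the samples of step $n$ are drawn. By (5.8),
$$
\mathbb P(F\cap H_T)=\sum_n\mathbb P(F_n\cap H_n)\ge\frac14\sum_n\mathbb P(F_n\cap E_n)=\frac14\mathbb P(F).
$$

*Step 5: the sampler does not return.* Outside an event of probability at most $C/M$, we have $\sup_t|W_t|\le N$ and $|\xi_{n,j}|\le N$ for all $n,j$. Suppose that these bounds hold and that $F\cap H_T$ occurs. The point
$$x^*=\tilde Y_{t_T}+h\tilde f(\tilde Y_{t_T},t_T)$$
then satisfies $|x^*|\ge N^{k+1}-M\ge6N$.

By induction, $\tilde Y_{t_n}=x^*+W_{t_n}-W_{t_T}$ for all $n>T$. Indeed, every sample drawn from such a position lies outside $[-2N,2N]$, where $g'=0$, so the estimated drift vanishes. Hence $|\tilde Y_1|\ge N$, and we conclude that
$$
\mathbb P(|\tilde Y_1|\ge N)\ge c\,\psi(\eta)-C/M .
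$$
On the other hand, $\mu(|x|\ge N)\le C\bar\Phi(N)\le C/M$. The proposition follows. ∎

**Proof of Theorem 3.3.** Take $N_0$ from Lemma 5.1. The targets in Lemma 5.1 and Proposition 5.2 both lie in $\mathcal G_1(k,L_k,N^{-p})$. The larger of their two errors is at least
$$
\max\Big\{\frac cM,\ c\,\psi\Big(\frac{\ln N}M\Big)-\frac CM\Big\}\ge c'\,\mathcal R(M,\ln N).\qquad∎
$$

### 5.3 Proof of the corollaries

**Proof of Corollary 3.4.** The order in part 1 follows from the two theorems, because $\sqrt h\le1/M$. For its consequence, note that $M\psi(\ell/M)$ equals $\ell/\ln^k(eM/\ell)$ when $1\le\ell\le M$, and equals $M$ when $\ell>M$. As $M\to\infty$, this stays bounded exactly when $\ell=\mathcal O(\ln^kM)$.

Sufficiency in part 2 follows from (3.2). Conversely, suppose $M/\ln N$ is bounded along a subsequence. Then eventually $N\ge N_0M^2$ along it, and Theorem 3.3 keeps the error away from zero.

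In part 3, the first upper bound is the last assertion of Theorem 3.2. For the lower bound, put $N_*=\lfloor\rho^{-1/p}\rfloor$. If $N_*\ge N_0M^2$, apply Theorem 3.3 with $N=N_*$, noting that $N_*^{-p}\ge\rho$ and $\ln N_*\ge c\ln(1/\rho)$. Otherwise $\ln(1/\rho)\le C\ln(eM)$, so $\mathcal R(M,\ln(1/\rho))\le C/M$ and Lemma 5.1 suffices.

Finally, $\sup_MM\mathcal R(M,\ell)\asymp\ell$ for $\ell\ge\ln2$. The upper bound follows from $\psi(\eta)\le\eta$, and the lower bound from taking $M=\lceil\ell\rceil$. ∎

**Proof of Corollary 3.5.** In both cases (3.2) applies with $\ell\le\ln(2M)$, so $\mathcal R(M,\ell)\le C/M$. In the second case the regularized target is within distance $2\varepsilon=1/M$ of $\mu$. ∎

## 6 A divergent example

The target in Proposition 5.2 depends on $N$ and $M$. The next target is fixed, analytic and strongly log-concave. It diverges up to a factor $\ln\ln N$ below the threshold of Corollary 3.4.

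Let $d=1$ and
$$
V(x)=\tfrac12x^2+U(x),\qquad U(x)=\exp\big(e^{x^2}\big).
$$
Then $g\propto e^{-U}$ is a Schwartz function, so Assumption 2.1 holds for every $k$ with some $L$. The sampler with exact drift converges by Proposition 3.1.

**Theorem 6.1.** For this target, let $N\to\infty$ with $1\le M\le\ln N/(2\ln\ln N)$. Then
$$
\mathbb P(|\tilde Y_1|\ge N)\to1,\qquad\big\|\mathcal Law(\tilde Y_1)-\mu\big\|_{\mathrm{TV}}\to2 .
$$

**Proof.** The estimate $\tilde f$ is a convex combination of the numbers $-U'(y_j)$. Also, $U'$ is odd and $U'(y)\ge U(y)$ for $y\ge1$. Hence, for $r\ge1$,
$$
|\tilde f|\ge U(r)\qquad\text{if all }y_j\ge r\text{ or all }y_j\le-r. \tag{6.1}
$$

Take $r^2=\ln(3\ln N)$, so that $U(r)=N^3$. At a step with $t_n\le1/2$, whatever the current position, the condition in (6.1) has conditional probability at least
$$
\bar\Phi(\sqrt2\,r)^M=e^{-(1+o(1))M\ln\ln N}\ge N^{-2/3}
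$$
for large $N$. With probability tending to one, it therefore holds at some such step, and at that step $h|\tilde f|\ge N^2$.

Also with probability tending to one, $|\xi_{n,j}|\le N/2$ and $|\Delta W_n|\le N$ for all $n,j$. On these two events some increment of $\tilde Y$ has size at least $N^2-N$. So $|\tilde Y_{t_n}|\ge N$ for some $n$.

From a position $x$ with $|x|\ge N$, all samples have the sign of $x$ and modulus at least $|x|/2$. By (6.1), $h|\tilde f|\ge U(|x|/2)/N\ge3|x|$ for large $N$. The next position thus has modulus at least $3|x|-|x|-N\ge N$. By induction $|\tilde Y_1|\ge N$. The second assertion follows because $\mu(|x|\ge N)\to0$. ∎

## 7 Conclusion and future work

For positive density ratios whose first $k\ge2$ derivatives are bounded by $L\ge L_k$, and for $N\ge N_0M^2$, the worst-case total variation error of the Monte Carlo SFS has order $\mathcal R(M,\ln N)$ in every dimension. The lower bound on $g$ in [15] is unnecessary for the rate $1/M$ as long as $\ln(1/h)=\mathcal O(\ln^kM)$. It is necessary for a bound that is uniform in $h$, and the best constant then grows like $\ln(1/\rho)$. Clipping restores uniformity without any lower bound.

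Two questions remain open. We have not determined the order of the discretization error, which may dominate when $N<N_0M^2$. Also, for fixed $\rho>0$ we have identified the supremum of the error over $N\ge N_0M^2$, but not its limit as $N\to\infty$, which may be smaller.

## Appendix A. Proof of Lemma 4.1

The first two bounds follow from (2.2) and Jensen's inequality. For the third, put $\phi(y)=g(x+\sqrt\tau\,y)$. Expectations below are under $\gamma^d$.

The Gaussian logarithmic Sobolev inequality [7] and (2.2) give
$$
\mathbb E\Big[\phi^2\ln\frac{\phi^2}{\mathbb E\phi^2}\Big]\le2\,\mathbb E\|\nabla\phi\|^2\le4L\tau G .
$$
Under the probability measure $\phi^2\gamma^d/\mathbb E\phi^2$, the function $1/\phi$ has mean $G/\mathbb E\phi^2$. By Jensen's inequality, the left-hand side is at least $\mathbb E[\phi^2]\ln\kappa=G^2\kappa\ln\kappa$. Thus
$$\kappa\ln\kappa\le4L\tau/G .$$

By Gaussian integration by parts, $m=\sqrt\tau f$ is the mean of $\nu=\phi\gamma^d/G$. The variational formula for entropy [4, Chapter 4], applied to $y\mapsto\langle m,y\rangle$, gives $\|m\|^2\le2\,\mathrm{KL}(\nu\|\gamma^d)$. Jensen's inequality gives $\mathrm{KL}(\nu\|\gamma^d)\le\ln\kappa$. Therefore
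$$
v\le\frac{2\,\mathbb E\|\nabla g(x+\sqrt\tau\,\xi)\|^2}{G^2}+2\kappa\|f\|^2\le\frac{4L}G+\frac{4\kappa\ln\kappa}\tau\le\frac{20L}G.\qquad∎
$$

## Appendix B. Proof of Lemma 4.2

By homogeneity, assume $\mathbb E\phi(\xi)=1$. We will find a short arithmetic progression on which $\phi$ is large at the first point and small at the next $k$ points.

Let $w=\phi^2/\kappa$. Let $Z_t=B_t+\int_0^tu_r\,\mathrm dr$ be the Schrödinger–Föllmer process of the probability measure $w\gamma^d$, where $B$ is a Brownian motion. The drift $u$ has continuous paths on $[0,1]$. Put
$$\bar u=\int_0^1u_r\,\mathrm dr,\qquad I=\int_0^1\|u_r\|^2\,\mathrm dr\ge\|\bar u\|^2 .$$
Itô's formula gives $\ln w(Z_1)=\int_0^1\langle u_r,\mathrm dB_r\rangle+I/2$. Hence, for $s\in[0,1]$,
$$
D_s:=\exp\Big(-(1-s)\int_0^1\langle u_r,\mathrm dB_r\rangle-\frac{(1-s)^2}2I\Big)=w(Z_1)^{s-1}e^{s(1-s)I/2}.
$$

For every continuous $F\ge0$,
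$$
\mathbb E\big[F(Z_1-s\bar u)\,D_s\big]\le\int F\,\mathrm d\gamma^d. \tag{B.1}
$$
To see this, stop the drift $(1-s)u$ when its energy reaches a finite level. Girsanov's theorem gives equality for the stopped drift. Fatou's lemma gives (B.1) as the level tends to infinity.

Put
$$\zeta=\phi(Z_1),\qquad a=k+3,\qquad s=\frac{2\ln(4^{k+1}a)}{\ln\kappa}.$$
Choose $\lambda_k\ge a^4\vee e^k$ so large that $\kappa\ge\lambda_k$ implies $ks\le1$. Consider the $k+2$ nonnegative random variables
$$
\frac\kappa\zeta,\qquad w(Z_1)^{-1/2}e^{I/8},\qquad\frac{\phi(Z_1-js\bar u)^2}{\zeta^2}\,w(Z_1)^{js}\quad(1\le j\le k).
$$
Each has expectation at most $1$. For the first, this holds because $Z_1\sim w\gamma^d$ and $\mathbb E\phi(\xi)=1$. For the second, use (B.1) with $F=1$ and parameter $1/2$. For the others, use (B.1) with $F=w$ and parameter $js$.

By Markov's inequality and a union bound, there is an outcome at which all $k+2$ variables are at most $a$. Fix it. The first two bounds give
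$$
a\zeta\ge\kappa,\qquad w(Z_1)\ge\frac{\kappa}{a^2}\ge\sqrt\kappa,\qquad I\le4\ln w(Z_1)+8\ln a\le8\ln(a\zeta).
$$
Thus $w(Z_1)^{js}\ge\kappa^{s/2}=4^{k+1}a$. The remaining bounds then give
$$\phi(Z_1-js\bar u)\le2^{-k-1}\zeta,\qquad1\le j\le k .$$

Taking the $k$-th finite difference of $\phi$ along this progression, we obtain
$$
\frac\zeta2\le\Big|\sum_{j=0}^k(-1)^j\binom kj\phi(Z_1-js\bar u)\Big|\le\Lambda s^k\|\bar u\|^k\le\Lambda s^k\big(8\ln(a\zeta)\big)^{k/2}.
$$
The function $y/\ln^{k/2}y$ is increasing for $y\ge e^k$, and $a\zeta\ge\kappa$. Therefore
$$
\frac\kappa{\ln^{k/2}\kappa}\le2a\,8^{k/2}\Lambda s^k=\frac{C_k\Lambda}{\ln^k\kappa},
$$
which is the assertion. ∎

## Appendix C. Proof of Lemma 4.5

Work under the law of $\mathbf Z$ and put $S=\sum_{n<N}c_n(Z_n)$. Let $D_n$ be the likelihood ratio of the first $n$ steps of the two chains. It is a nonnegative martingale with $D_0=1$. Where $c_n(Z_n)$ is finite, the conditional variance of $D_{n+1}-D_n$ is at most $D_n^2c_n(Z_n)$.

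Fix $r\in(0,1]$. Let $\theta$ be the first $n<N$ such that
$$|D_n-1|>r\qquad\text{or}\qquad\sum_{i\le n}c_i(Z_i)>r^2,$$
and let $\theta=N$ if there is none. Since $D_n\le2$ for $n<\theta$,
$$
\mathbb E(D_\theta-1)^2\le4\,\mathbb E\sum_{n<\theta}c_n(Z_n)\le4\,\mathbb E[S\wedge r^2].
$$
If $S\le r^2$ and $|D_N-1|>r$, then $|D_\theta-1|>r$. Hence
$$
\mathbb P(|D_N-1|>r)\le\mathbb P(S>r^2)+4r^{-2}\,\mathbb E[S\wedge r^2].
$$
Integrate over $r\in(0,1]$ and use $\int_0^1r^{-2}(S\wedge r^2)\,\mathrm dr\le2(1\wedge\sqrt S)$. This gives
$$\mathbb E(1-D_N)_+\le9\,\mathbb E[1\wedge\sqrt S].$$
The total variation distance equals $2\,\mathbb E(1-D_N)_+$. ∎

## Appendix D. Proof of Lemma 5.1

Let $0<\varepsilon\le1/2$. All implied constants in this proof are absolute.

In (4.3) we have $w\ge1/3$. Both $\alpha$ and $w-1$ are averages of $M$ independent centred variables of size $\mathcal O(\varepsilon)$. The bias is
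$$
b(x,t_n):=\mathbb E\tilde f-f=-\mathbb E[\alpha(w-1)]+\mathbb E\Big[\frac{\alpha(w-1)^2}w\Big],
$$
and the last term is $\mathcal O(\varepsilon^3/M)$. For $y=x+\sqrt\tau\,\xi$,
$$\operatorname{Cov}(\cos y,\sin y)=\tfrac12(e^{-2\tau}-e^{-\tau})\sin2x .$$
Since $G=1+\mathcal O(\varepsilon)$ and $f=\mathcal O(\varepsilon)$, it follows that
$$
b(x,t_n)=\frac{\varepsilon^2}{2M}(e^{-\tau}-e^{-2\tau})\sin2x+\mathcal O\Big(\frac{\varepsilon^3}M\Big).
$$

As in [15], we expand the weak error with the Kolmogorov equation. Let $\varphi(x)=\cos2x$ and
$$u(x,t)=\frac{\mathbb E[(g\varphi)(x+\sqrt\tau\,\xi)]}{G(x,t)}.$$
This function has bounded derivatives of every order on $\mathbb R\times[0,1]$, uniformly in $\varepsilon$. It satisfies
$$\partial_tu+f\partial_xu+\tfrac12\partial_x^2u=0,\qquad u(\cdot,1)=\varphi,\qquad u(0,0)=\int\varphi\,\mathrm d\mu,$$
and $\partial_xu=-2e^{-2\tau}\sin2x+\mathcal O(\varepsilon)$.

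We have $|\tilde f|\le2\varepsilon$. So an increment of $\tilde Y$ has conditional mean $h(f+b)$, second moment $h+\mathcal O(h^2)$, and third and fourth moments $\mathcal O(h^2)$. Taylor's formula gives
$$
\mathbb E\big[u(\tilde Y_{t_{n+1}},t_{n+1})-u(\tilde Y_{t_n},t_n)\big]=h\,\mathbb E\big[(b\,\partial_xu)(\tilde Y_{t_n},t_n)\big]+\mathcal O(h^2).
$$
Moreover $|\tilde Y_{t_n}-W_{t_n}|\le2\varepsilon$, so $\mathbb E\sin^2(2\tilde Y_{t_n})=\frac12(1-e^{-8t_n})+\mathcal O(\varepsilon)$. Summing over $n$ yields
$$
\int\varphi\,\mathrm d\mu-\mathbb E\varphi(\tilde Y_1)=\frac{c_0\varepsilon^2}M+\mathcal O\Big(\frac{\varepsilon^3}M+h\Big),
$$
where
$$c_0=\frac12\int_0^1\big(e^{-3(1-t)}-e^{-4(1-t)}\big)(1-e^{-8t})\,\mathrm dt>0 .$$
Fix $\varepsilon$ small enough and then $N_0$ large enough. For $N\ge N_0M$, the weak error is then at least $c_0\varepsilon^2/(2M)$. Since $|\varphi|\le1$, the lemma follows. ∎
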